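\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\be}{\boldsymbol e}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bA}{\boldsymbol A}
\newcommand{\bD}{\boldsymbol D}
\newcommand{\bI}{\boldsymbol I}
\newcommand{\bM}{\boldsymbol M}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\btx}{\widetilde{\boldsymbol x}}
\newcommand{\bty}{\widetilde{\boldsymbol y}}
\newcommand{\btD}{\widetilde{\boldsymbol D}}
\newcommand{\btZ}{\widetilde{\boldsymbol Z}}
\newcommand{\bbeta}{\boldsymbol \beta}
\newcommand{\bgamma}{\boldsymbol \gamma}
\newcommand{\bhgamma}{\widehat{\boldsymbol \gamma}}
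\newcommand{\bhmu}{\widehat{\boldsymbol \mu}}
\newcommand{\bhSigma}{\widehat{\boldsymbol \Sigma}}

\begin{document}

\title{\bf Short proofs of cellwise breakdown bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A few outlying cells in each column of an $n \times d$ data matrix
can be enough to touch every row. Raymaekers and Rousseeuw turned this
into upper bounds of about $1/d$ on the cellwise breakdown values of
location, covariance and regression estimators that have an exact fit
property or the usual equivariances. This note proves their results
with the same constants and at every dataset. For location and
covariance they follow at once from two identities, without case
distinctions or changes of coordinates. The contaminated dataset used
there also breaks a regression estimator, through its intercept. This
settles regression unless $d$ divides $n-1$. A longer argument covers
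those sample sizes too, and supplies a rank verification that is
missing from the original proof.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Errors in a data matrix often affect single entries rather than whole
cases. Such cellwise outliers were formalized by \cite{alqallaf2009},
who showed that affine equivariant location estimators obeying a
consistency condition tolerate only a fraction of order $1/d$ of them
in $d$ dimensions.

Finite-sample bounds under weaker assumptions were obtained by
\cite{RR2023}. Their main result consists of three propositions, which
bound the cellwise breakdown value of location, covariance and
regression estimators with an exact fit property, and three
corollaries, which deduce that property from equivariance. The central
idea is that changing one cell per row can put all the data on a
hyperplane. \cite{cellMCD} apply the same idea to the classical
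covariance matrix. The review of \cite{HRR2026} restates the three
bounds and adds one for principal components.

We keep that idea, which turns out to be unavoidable, and reduce what
is built on it. A single family of contaminated datasets, in which all
rows have the same sum, replaces three separate constructions. The
corollaries follow by writing down a transformation that leaves the
data unchanged, so that it must leave the estimate unchanged as well.
The original proofs were already short, so the gain is modest. There is
also one exception. For regression with $d$ dividing $n-1$ our proof is
longer than the original one, which omits the verification of a
hypothesis.

Section~\ref{sec:tools} gives the two identities, and
section~\ref{sec:bdv} states the results. In
section~\ref{sec:discussion} we compare the proofs and show that the
contamination pattern is forced. Section~\ref{sec:conc} sums up, and
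the proofs are collected in the Appendix.

\section{Two identities}
\label{sec:tools}

Let $\bX$ be an $n \times d$ matrix with rows $\bx_i^\top$, and write
$\bone_k$ for the column vector of $k$ ones.

\subsection{Moving the data to a hyperplane}

Take a number $c$ and a vector $\ba \in \mathbb{R}^d$ without zero
entries. For any column $j$, with basis vector $\be_j$, we have
\begin{equation}\label{eq:move}
  \ba^\top \btx_i = c \qquad \mbox{for} \qquad
  \btx_i = \bx_i + \frac{c-\ba^\top\bx_i}{a_j}\,\be_j\;.
\end{equation}
We say that row $i$ is \emph{moved through column} $j$. If we move $k$
rows and use the columns in cyclic order, no column has more than
$\lceil k/d \rceil$ replaced cells. This is the device of
\cite{RR2023}, written as a formula.

Denote by $\bX(c)$ the result of taking $\ba = \bone_d$ and moving each
row $i$ through the column $j \equiv i \pmod d$. All rows of $\bX(c)$
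sum to $c$.

\subsection{Transformations that leave the data unchanged}

Suppose that $\bX\ba = c\,\bone_n$ for a unit vector $\ba$, which may
now have zero entries. Multiplying out shows that for every number $s$
\begin{equation}\label{eq:fix}
  \bX = \bX\,(\bI - s\,\ba\ba^\top) + s\,c\,\bone_n \ba^\top .
\end{equation}
The matrix $\bI - s\,\ba\ba^\top$ has determinant $1-s$, and it is
orthogonal for $s=2$.

Maps that fix a hyperplane pointwise are a standard tool for casewise
breakdown bounds, as is the use of the determinant for scatter
matrices, see \cite{DG2005}. The maps with $s=2$ and $s=-1$ also occur
in \cite{RR2023}, after a shift and a rotation of the data.

\section{Breakdown values}
\label{sec:bdv}

The six statements below are those of \cite{RR2023}, with their
numbering. Their first two bounds are displayed with an equality sign,
but are described and proved as upper bounds. Throughout, $\bX^m$ ranges
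over the matrices that differ from $\bX$ in at most $m$ cells of each
column.

\subsection{Location and covariance}

A location estimator $\bhmu$ has the cellwise breakdown value
\begin{equation}\label{eq:bdv}
  \varepsilon^*_n(\bhmu,\bX) = \min\Big\{\frac{m}{n} :\;
  \sup_{\bX^m} \|\bhmu(\bX^m)-\bhmu(\bX)\| = \infty \Big\}.
\end{equation}
Its exact fit property reads
\begin{equation}\label{eq:locEFP}
  \mbox{every proper affine subspace containing the rows of $\bX$
  contains $\bhmu(\bX)$.}
\end{equation}

\begin{proposition}\label{prop:loc}
If $\bhmu$ satisfies~\eqref{eq:locEFP}, then
$\varepsilon^*_n(\bhmu,\bX) \leqslant \lceil n/d \rceil/n$
for every $\bX$.
\end{proposition}

The proof lets $c$ tend to infinity in $\bX(c)$. We call $\bhmu$
orthogonally equivariant if
$\bhmu(\bX\bA + \bone_n\bv^\top) = \bA^\top\bhmu(\bX) + \bv$
for all orthogonal $\bA$ and all $\bv$.

\begin{corollary}\label{cor:loc}
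Orthogonal equivariance implies~\eqref{eq:locEFP}, and with it the
bound of Proposition~\ref{prop:loc}.
\end{corollary}

Next, let $\bhSigma$ be a covariance estimator, with positive
semidefinite values. Writing $\lambda_d$ for the smallest eigenvalue,
its cellwise implosion breakdown value is
\begin{equation*}
  \varepsilon^-_n(\bhSigma,\bX) = \min\Big\{\frac{m}{n} :\;
  \inf_{\bX^m} \lambda_d(\bhSigma(\bX^m)) = 0 \Big\}.
\end{equation*}
The exact fit property becomes
\begin{equation}\label{eq:covEFP}
  \mbox{$\bhSigma(\bX)$ is singular whenever the rows of $\bX$ lie on
  an affine hyperplane.}
\end{equation}

\begin{proposition}\label{prop:cov}
If $\bhSigma$ satisfies~\eqref{eq:covEFP}, then
$\varepsilon^-_n(\bhSigma,\bX) \leqslant \lceil (n-1)/d \rceil/n$
for every $\bX$.
\end{proposition}

Here a single member of the family $\bX(c)$ suffices. We call
$\bhSigma$ affine equivariant if
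$\bhSigma(\bX\bA + \bone_n\bv^\top) = \bA^\top\bhSigma(\bX)\bA$
for all nonsingular $\bA$ and all $\bv$.

\begin{corollary}\label{cor:cov}
Affine equivariance implies~\eqref{eq:covEFP}, and with it the bound of
Proposition~\ref{prop:cov}.
\end{corollary}

\subsection{Regression}
\label{sec:reg}

With $p \geqslant 1$ regressors the data matrix $\bZ$ has the rows
$(\bx_i^\top, y_i)$, so it has $d = p+1$ columns. Let $\by$ be its last
column, and let $\bD$ be the design matrix with rows $(1,\bx_i^\top)$.
An estimator $\bhgamma(\bZ) = \bhgamma(\bD,\by)$ returns an intercept
followed by $p$ slopes. Its breakdown value is defined as
in~\eqref{eq:bdv}, where all $d$ columns of $\bZ$ may be contaminated.
The exact fit property is
\begin{equation}\label{eq:regEFP}
  \mbox{$\bhgamma(\bD,\by) = \bgamma$ whenever $\by = \bD\bgamma$ and
  $\bD$ has rank $p+1$.}
\end{equation}
We assume $n \geqslant p+1$. This is implicit in the original
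statement, since otherwise~\eqref{eq:regEFP} is vacuous and holds for a
constant estimator, which never breaks down.

\begin{proposition}\label{prop:reg}
If $\bhgamma$ satisfies~\eqref{eq:regEFP}, then
$\varepsilon^*_n(\bhgamma,\bZ) \leqslant \lceil (n-1)/(p+1) \rceil/n$
for every $\bZ$.
\end{proposition}

Unless $d$ divides $n-1$ we have
$\lceil (n-1)/d \rceil = \lceil n/d \rceil$, and then the datasets used
for location give the whole proof. Indeed, the rows of $\bZ(c)$ sum to
$c$, so $\bgamma = (c,-1,\ldots,-1)^\top$ fits them exactly. The first
$d$ rows form a matrix $c\,\bI + \bM$ with $\bM$ independent of $c$, so
$\bZ(c)$ has rank $d$ for large $c$. So does its design matrix, whose
column space contains every column of $\bZ(c)$. By~\eqref{eq:regEFP}
the estimated intercept equals $c$, which is unbounded.

When $d$ divides $n-1$ one case must remain untouched, so a slope has
to break down. The proof in the Appendix achieves this for every
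$n \geqslant p+1$.

Finally, $\bhgamma$ is regression and scale equivariant if
\begin{equation}\label{eq:regeq}
  \bhgamma(\bD,\by+\bD\bv) = \bhgamma(\bD,\by)+\bv
  \quad \mbox{and} \quad
  \bhgamma(\bD,s\,\by) = s\,\bhgamma(\bD,\by)
\end{equation}
for all $\bv$ and $s$. We require this only when $\bD$ has rank $p+1$.
(For other designs the first equation cannot hold, as is seen by taking
$\bv \neq \bzero$ with $\bD\bv = \bzero$.)

\begin{corollary}\label{cor:reg}
Regression and scale equivariance imply~\eqref{eq:regEFP}, and with it
the bound of Proposition~\ref{prop:reg}.
\end{corollary}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proofs}

The comparison is with the February 2023 version of \cite{RR2023}, and
we make no claim about the appendices of later versions or of
\cite{HRR2026}.

The original proofs choose a hyperplane and contaminate the data anew
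for each proposition, and treat $n \leqslant d$ separately for
covariance. Here one explicit family serves for location, for
covariance at every $n$, and for regression unless $d$ divides $n-1$.
The original proofs of the first two corollaries shift and rotate the
data, apply a diagonal matrix, and transfer the conclusion back. For
covariance they also compare the blocks of a partitioned matrix. Here
each corollary is one substitution in~\eqref{eq:fix}.

The original proof of Proposition~\ref{prop:reg} moves the data to a
steep hyperplane through the first case and then
invokes~\eqref{eq:regEFP}, without checking the rank of the new design.
That rank can be too low. If all cases coincide they are already on the
hyperplane, so nothing moves and the rank stays 1. The rank can also
drop: for $p=1$ and the two cases $(0,0)$ and $(1,0)$, moving the
second case through its regressor makes it equal to the first. The
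extra length of the proof in the Appendix is spent on such situations,
and shows that the proposition does hold at every dataset.

\subsection{The contamination pattern is forced}

One may ask whether the step~\eqref{eq:move} could be dropped too. Let
$\bhmu(\bX)$ be the point nearest to the origin in the affine hull of
the rows of $\bX$. This estimator satisfies~\eqref{eq:locEFP}. Suppose
that $\|\bhmu(\bX^m)\| > \max_i \|\bx_i\|$. Then the affine hull of the
rows of $\bX^m$ misses the origin, so they lie on a hyperplane. It also
misses every original row, so each row has a replaced cell and
$md \geqslant n$.

This estimator therefore attains the bound of
Proposition~\ref{prop:loc} at every dataset. Moreover, when $n = md$ the
only way to break it down with $m$ cells per column is to reach a
hyperplane by changing exactly one cell in each row. No other
contamination pattern can prove the proposition.

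\section{Conclusion}
\label{sec:conc}

Giving all rows the same sum sends a location estimate to infinity,
makes a covariance estimate singular, and sends a regression intercept
to infinity, provided the estimators have the exact fit property.
Equivariant estimators have that property because they must respect the
transformations that fix the data. The only further work is in saving
one more cell in regression while keeping a design of full rank.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:loc}]
The matrix $\bX(c)$ has at most $\lceil n/d \rceil$ replaced cells per
column. By~\eqref{eq:locEFP} the coordinates of $\bhmu(\bX(c))$ sum to
$c$, so this estimate is unbounded as $c \to \infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
Let the rows lie on the hyperplane $\ba^\top\bx = c$ with $\|\ba\|=1$.
Equivariance applied to~\eqref{eq:fix} with $s=2$ gives
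$\bhmu = \bhmu - 2(\ba^\top\bhmu - c)\,\ba$, so $\ba^\top\bhmu = c$.
This suffices, as every proper affine subspace is an intersection of
hyperplanes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Let $c$ be the sum of the first row. Then $\bX(c)$ changes only rows
$2,\ldots,n$, hence at most $\lceil (n-1)/d \rceil$ cells per column,
and $\bhSigma(\bX(c))$ is singular by~\eqref{eq:covEFP}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cov}]
For data on a hyperplane, equivariance applied to~\eqref{eq:fix} with
$s=-1$ gives $\det\bhSigma = 4\det\bhSigma$, so $\det\bhSigma = 0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
Put $m = \lceil (n-1)/(p+1) \rceil \geqslant 1$ and fix $t>0$. We first
replace at most $m$ cells per column to obtain a dataset $\btZ$ that
has an exact fit and a case $\ell$ with
\begin{equation}\label{eq:steep}
  |\widetilde{y}_\ell - \widetilde{y}_1|
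  = t\,\|\btx_\ell - \btx_1\|_1 > 0\;.
\end{equation}
If all cases coincide, take $\ell=2$ and add $1$ to $x_{21}$ and $t$ to
$y_2$. Otherwise let case $\ell$ differ from case 1, and choose
$\bw \in \{-1,1\}^p$ with
$\bw^\top(\bx_\ell-\bx_1) = \|\bx_\ell-\bx_1\|_1$. Use~\eqref{eq:move}
to move cases $2,\ldots,n$ to the hyperplane
$y - y_1 = t\,\bw^\top(\bx-\bx_1)$, which contains case 1. Start the
cycle of columns so that case $\ell$ moves through the response if
$\bx_\ell \neq \bx_1$, and through the first regressor if not. Both
sides of the equation in~\eqref{eq:steep} then equal
$t\,\|\bx_\ell-\bx_1\|_1 > 0$ in the former situation, and
$|y_\ell-y_1| > 0$ in the latter.

From the columns of the design $\btD$ of $\btZ$, select a basis of its
column space that includes the constant column. Write
$\bty = \btD\bgamma$ with $\bgamma$ zero outside this basis. (This is
the usual passage to a basic solution of a linear system.) The slope
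vector $\bbeta$ of $\bgamma$ satisfies
\[
  |\widetilde{y}_\ell - \widetilde{y}_1|
  = |\bbeta^\top(\btx_\ell - \btx_1)|
  \leqslant \|\bgamma\|\,\|\btx_\ell - \btx_1\|_1\;,
\]
so $\|\bgamma\| \geqslant t$ by~\eqref{eq:steep}.

The columns of $\btD$ outside the basis have coefficient zero, so we
can overwrite them without spoiling the exact fit. Treat them one at a
time, and let $W$ be the span of the basis and the columns already
treated. Restore the current column to its original values in $\bZ$. If
it then lies in $W$, add to it a standard basis vector of
$\mathbb{R}^n$ outside $W$, which exists because
$\dim W \leqslant p < n$. Each treated column raises the dimension of
$W$ by one and has at most $1 \leqslant m$ replaced cells. We end with
a dataset $\bZ^m$ that is fitted exactly by $\bgamma$ and whose design
has rank $p+1$. By~\eqref{eq:regEFP} we get
$\|\bhgamma(\bZ^m)\| = \|\bgamma\| \geqslant t$, and $t$ was arbitrary.
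\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
If $\bD$ has rank $p+1$ and $\by = \bD\bgamma$, then
$\by = 2\by - \bD\bgamma$. So~\eqref{eq:regeq} gives
$\bhgamma = 2\bhgamma - \bgamma$, that is, $\bhgamma = \bgamma$.
\end{proof}

\end{document}
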